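# A Short Proof for Nonuniform Sparse Approximation with the Haar Wavelet Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

A Haar wavelet synopsis of a signal on $N$ points, $N$ a power of 2, keeps at most $B$ terms of the signal's Haar expansion, with their coefficients unchanged. In the *nonuniform* problem each point has an importance, and the goal is the synopsis of least importance-weighted squared error. Muthukrishnan's theorem says that it can be found in time $O(N^2B/\log B)$. Guha gave a simpler proof with the better bound $O(N^2\log B)$.

We give a short, self-contained proof of both bounds, for all importance functions and all $2\le B\le N$, counting real arithmetic operations and using $O(N^2)$ space. We evaluate the known recurrence one budget at a time. Budget $k$ concerns only $O(N^2/k^2)$ subproblems, each of which takes time $O(k)$. This one count replaces the two-regime analyses of the earlier proofs. It also proves more: after $O(N^2)$ preprocessing, optimal synopses for the budgets $k=1,2,\ldots,N$ can be produced in order, the $k$th in additional time $O(N^2/k)$.

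## 1 Introduction

Sparse approximation replaces a signal $\mathbf A\in\mathbb R^N$ by a representation $\mathbf R$ built from a few dictionary vectors. When some points matter more than others, one assigns each point $i$ an *importance* $\pi[i]\ge0$ and measures the error by

$$\epsilon^\pi_{\mathbf R}=\sum_i\pi[i]\,(\mathbf A[i]-\mathbf R[i])^2 .$$

Muthukrishnan [7, Problem 2] posed the following problem for the Haar basis.

**Problem 1** *Given $\mathbf A\in\mathbb R^N$ with $N$ a power of 2, an importance function $\pi$ and a budget $B$, choose at most $B$ terms of the Haar expansion of $\mathbf A$ so that their sum $\mathbf R$ minimizes $\epsilon^\pi_{\mathbf R}$.*

His main theorem [7, Theorem 1] is that Problem 1 can be solved optimally in time $O(N^2B/\log B)$ for every $\pi$. The starting point, as in Garofalakis and Kumar [2], is a dynamic program indexed by a dyadic interval, a budget, and the set of chosen wavelets above the interval. In [7] this program handles long intervals, exhaustive search handles short ones, and the two costs are balanced.[^1]

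The simplest earlier proof that we know is Guha's [3, Section 2], which also improves the time to $O(N^2\log B)$. He observed that an interval of length $n$ contains only $n-1$ wavelets, so its table can be cut off at $\min\{B,n\}$. He then sums the work level by level, treating the levels below and above $\log B$ separately.

We keep the recurrence of [2, 7] and Guha's observation. What we simplify is the argument that leads from them to the theorem.

1. **One count gives the running time.** We organize the work by budget instead of by level. There is no distinction between short and long intervals, no parameter to balance, and no sum to split. The number $B$ only says when to stop.

2. **A subproblem is just a vector**, namely the part of the signal that remains to be approximated. We need neither sets of ancestors nor the fact that their contribution is constant on an interval. The proof uses nothing about the wavelets except their supports.

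3. **The conclusion is stronger.** After $O(N^2)$ preprocessing, the step from budget $k-1$ to budget $k$ takes time $O(N^2/k)$, so $B$ need not be known in advance.

Guha's proof is already short, and the gain over it is correspondingly modest: we add up the same work in the other order, where the case distinction disappears. He also obtains $O(N)$ space by a further argument. Space is not part of Muthukrishnan's theorem, and we use $O(N^2)$.

Section 2 fixes notation. Section 3 contains the entire proof and uses no outside results. Section 4 gives extensions, and Section 5 poses an open problem.

[^1]: The analysis in [7] also minimizes over the splits of a budget $k$ in time $O(\log k)$, appealing to the monotonicity of the two summands. Monotonicity alone does not justify this, since every finite sequence is the sum of a nonincreasing and a nondecreasing one. Neither Guha's proof nor ours needs that step.

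## 2 Background on Wavelets

### 2.1 The Haar Basis

The *dyadic intervals* are the set $[0,N)$ of integers and, recursively, the left half $I_L$ and right half $I_R$ of each dyadic interval $I$ with $|I|\ge2$. The Haar basis [4] consists of the constant vector $\phi=1/\sqrt N$ and one vector $\psi_I$ for each dyadic $I$ with $|I|\ge2$. The vector $\psi_I$ equals $-1/\sqrt{|I|}$ on $I_L$, equals $+1/\sqrt{|I|}$ on $I_R$, and vanishes elsewhere.

### 2.2 Synopses

The $N$ *terms* of the Haar expansion of $\mathbf A$ are

$$u_*=\langle\mathbf A,\phi\rangle\phi,\qquad u_I=\langle\mathbf A,\psi_I\rangle\psi_I .$$

A *synopsis* is a set of terms. Terms with different indices count as different, even if they are zero. Since $u_I$ vanishes outside $I$, we regard it as a vector on $I$, or on any interval containing $I$.

Arithmetic operations and comparisons on reals take unit time. The term $u_*$ is everywhere equal to the mean of $\mathbf A$. On either half of $I$, the term $u_I$ equals the mean of $\mathbf A$ on that half minus its mean on $I$. So all terms can be written down directly in time $O(N\log N)$.

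## 3 The Algorithm for General $\pi$

**Residuals.** Let $x$ be a vector on a dyadic interval $I$. We call $|I|$ its *length*. If $|I|\ge2$, put $y=x-u_I$ and give $x$ four *children*: the halves $x_L,x_R$ of $x$ and the halves $y_L,y_R$ of $y$.

Grow two 4-ary trees by this rule, from the roots $\mathbf A$ and $\mathbf A-u_*$. Together they have $2\cdot4^d$ nodes at depth $d$, each of length $N/2^d$. The total length of all nodes is $\sum_{d=0}^{\log_2N}2^{d+1}N<4N^2$, so the trees can be built in time $O(N^2)$.

**The Recurrence.** For a node $x$ on $I$, let $E_k(x)$ be the least value of $\sum_{i\in I}\pi[i]z[i]^2$, where $z$ is obtained from $x$ by subtracting exactly $k$ of the terms $u_J$ with $J\subseteq I$. There are only $|I|-1$ such terms, so $E_k(x)=\infty$ for $k\ge|I|$. These infinite values are neither computed nor stored. We compute $E_0(x)=\sum_{i\in I}\pi[i]x[i]^2$ while building the trees. For $1\le k<|I|$, with $a,b$ ranging over nonnegative integers,

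$$E_k(x)=\min\Big\{\min_{a+b=k}\big(E_a(x_L)+E_b(x_R)\big),\ \min_{a+b=k-1}\big(E_a(y_L)+E_b(y_R)\big)\Big\}.\tag{1}$$

Indeed, either $u_I$ is not used, and $k$ terms are to be subtracted from $x$, or it is used, and $k-1$ further terms are to be subtracted from $y$. Every other available term is supported in a single half of $I$. The error is the sum of the errors on the two halves, so once $a$ and $b$ are fixed, the halves are optimized independently.

**Putting Things Together.** In *round* $k=1,2,\ldots,N$, evaluate (1) at every node of length greater than $k$, children before parents, and record a minimizing choice. These nodes lie at the depths $d$ with $2^d<N/k$, so their number is

$$\sum_{d\ge0:\ 2^d<N/k}2\cdot4^d\ <\ 3\,(N/k)^2 .$$

Each compares $2k+1$ sums. Hence round $k$ takes time $O(N^2/k)$.

A synopsis either omits $u_*$ or contains it, so the least error with exactly $k$ terms is

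$$\min\{E_k(\mathbf A),\ E_{k-1}(\mathbf A-u_*)\}.$$

To find the terms, follow the recorded choices down from the better root. This visits each dyadic interval at most once, and so takes time $O(N)$, which is $O(N^2/k)$. The round ends by reporting the best synopsis found so far, the empty one included. That synopsis is optimal among those with at most $k$ terms.

Since $\sum_{k=1}^B1/k\le1+\ln B$, we have proved the following.

**Theorem 1** *For any signal $\mathbf A$ and importance function $\pi$, after $O(N^2)$ preprocessing, optimal solutions of Problem 1 for the budgets $k=1,2,\ldots,N$ can be produced in order, the $k$th in additional time $O(N^2/k)$. In particular, for $2\le B\le N$, Problem 1 can be solved optimally in time $O(N^2\log B)$, and hence in time $O(N^2B/\log B)$.* ∎

The budget $B=1$ takes time $O(N^2)$, and any budget above $N$ is equivalent to $N$. A node of length $n$ stores $O(n)$ numbers, so the space is $O(N^2)$.

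## 4 Extensions

Nothing in this section is needed for Theorem 1.

**Other dictionaries and errors.** Section 3 used only that $u_I$ vanishes outside $I$ and that the error is a sum over points. Replacing $\pi[i]z[i]^2$ by $f_i(z[i])$ in the definition of $E_k$ therefore proves the next statement. It covers, for example, weighted absolute error, and piecewise linear hat functions with prescribed coefficients.

**Theorem 2** *Suppose we are given a vector $u_*$, a vector $u_I$ supported in $I$ for each dyadic $I$ with $|I|\ge2$, and functions $f_i:\mathbb R\to\mathbb R$ that can be evaluated in constant time. The bounds of Theorem 1 hold for choosing at most $B$ of these vectors so that their sum $\mathbf R$ minimizes $\sum_if_i(\mathbf A[i]-\mathbf R[i])$.*

**A dual problem.** Given $\delta\ge0$, one may ask for the least number $B^*$ of Haar terms that achieves $\epsilon^\pi_{\mathbf R}\le\delta$. It exists because all $N$ terms give error zero. Test the empty synopsis, then run the rounds until the error first drops to $\delta$ or below. This takes time $O(N^2\log(B^*+2))$, with no guessing of the budget.

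**Removing the logarithm.** One outside result removes the dependence on $B$. Bremner et al. [1, Corollary 14 of the arXiv version] show that, for real sequences $p,q$ of length $n$, all the values $\min_{0\le a\le k}(p_a+q_{k-a})$ with $0\le k<n$ can be computed in time $O(n^2(\log\log n)^3/\log^2n)$. Their model is the real RAM with standard operations on words of logarithmic length.

Process the nodes from the leaves upward. At a node of length $n=2^h\ge2$, each child has $n/2$ finite values $E_a$, all nonnegative. Pad these four lists to length $n$ with a number exceeding twice their largest entry. Two applications of the cited algorithm give both inner minima of (1) for every index sum up to $n-2$. For index sum $n-1$ the minimum is $\infty$.

There are $2N^2/4^h$ nodes of length $2^h$, so the total time is

$$O\Big(N^2\sum_{h\ge1}\frac{\log^3(h+1)}{h^2}\Big)=O(N^2).$$

Now select the best size $k\le B$ and descend from the better root, evaluating (1) directly for the one budget needed at each visited node. Each dyadic interval $I$ is visited at most once, at cost $O(|I|)$, so the descent takes time $O(N\log N)$.

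**Theorem 3** *On a real RAM with standard operations on $O(\log N)$-bit words, Problem 1 can be solved optimally in time $O(N^2)$ for every $\pi$ and every $B$.*

## 5 Concluding Remarks

The bound $O(N^2\log B)$ is a harmonic sum: the cost of a subproblem grows linearly with its budget, while the number of subproblems that can use the budget falls quadratically. Our algorithm keeps its tables between rounds, whereas Guha's fixes $B$ in advance and discards tables as it goes. We do not know whether the two advantages can be combined.

**Problem 2** *Can optimal synopses for the budgets $k=1,2,\ldots,N$ be produced in order, the $k$th in additional time $O(N^2/k)$, using near-linear space?*

## 6 Acknowledgements

The recurrence (1) is that of [2, 7], rewritten for residuals, and the restriction to $k<|I|$ is Guha's [3, Observation 1]. Filling a table in order of increasing budget is standard in dynamic programming, for example for optimal histograms [5]. The use of wavelet synopses in databases goes back to [6].
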